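# On the largest probability of $n$ equidistant points in high-dimensional lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Place $n\ge3$ random points in a $d$-dimensional lattice by drawing their coordinates in a given basis iid from a finitely supported integer law $X$ of span one. For an orthonormal basis, Gerdjikov, Minchev and Savov showed that the points are equidistant with probability asymptotic to $Cd^{-(m-1)/2}$, where $m=\binom n2$. We ask how much another basis can gain, for fixed $n$ and $X$ and large $d$. We prove that no basis improves the exponent. If $X$ has zero skewness and no atom larger than $1/2$, then orthonormal bases are the only maximisers, up to scaling. In contrast, for $X\sim Ber(q)$ with small $q$, we construct a basis which gains a factor of order $q^{-1/2}$, and we show that this order is optimal.

## 1 Introduction

Fix $n\ge3$ and put $m=\binom n2$. Let $X$ be a finitely supported integer random variable of span one, meaning that the differences of its values generate $\mathbb Z$. Let $x_1,\dots,x_n\in\mathbb Z^d$ have iid entries $x_{ai}\sim X$. For a basis $b_1,\dots,b_d$ of $\mathbb R^d$ with Gram matrix $Q$, let $p(Q)$ be the probability that the $n$ points $\sum_i x_{ai}b_i$ are equidistant. Put
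$$p_d=p(\mathrm{Id}),\qquad p_d^*=\max\{p(Q):Q\text{ positive definite}\}.$$
The maximum exists because $p(Q)$ takes finitely many values.

With $\sigma^2=\operatorname{Var}X$ and $C_1=\operatorname{Var}((X-\mathbb EX)^2)$, Theorem 3.3 of [GMS] states that
$$p_d\sim\frac{2^{m-n}}{\sqrt{(2\pi d)^{m-1}\det\Sigma}},\qquad \det\Sigma=m(4\sigma^4)^{m-n}\big(4\sigma^4+(n-2)C_1\big)^{n-1}.\tag{1.1}$$
Here $\Sigma$ is the covariance matrix of the contribution of one coordinate to the $m-1$ differences of squared distances.

We study how far (1.1) can be improved by changing the basis. Theorem 3.2 shows that $p_d^*=O(p_d)$ for every such $X$. It also shows that if $\mathbb E(X-\mathbb EX)^3=0$ and no atom of $X$ exceeds $1/2$, then for all large $d$,
$$p(Q)<p_d\quad\text{unless $Q$ is a multiple of the identity.}$$
In particular, for fixed $n$ and large $d$, the vertices of a $d$-cube span more regular $(n-1)$-simplices than those of any other $d$-dimensional parallelepiped. For general $X$ the constant in (1.1) can be beaten by an arbitrarily large factor. In Theorem 3.1 we prove that for $X\sim Ber(q)$ with $q\le1/4$, and all large $d$,
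$$c_nq^{-1/2}\le p_d^*/p_d\le C_nq^{-1/2}.$$

The case $n=3$, $X\sim Ber(q)$ shows where a gain can come from. Equidistance means that a planar random walk, with one step per coordinate, returns to the origin. For small $q$, most nonzero steps come from coordinates in which a single point has a $1$. In the cubic lattice these steps are $(0,-1)$, $(-1,0)$ and $(1,1)$. If the last two points are translated by $(\frac12,\dots,\frac12)$, the steps become $(0,0)$, $(-2,-1)$ and $(2,1)$. They are now collinear, so the walk spreads much more slowly in one direction. A few long basis vectors produce this translation with probability bounded below independently of $q$.

Thus a bounded number of basis vectors can change the constant, and this is the main difficulty in the upper bound. In Section 2 we show that if $p(Q)\ge p_d$, then $Q$ is a multiple of a sparse integer matrix outside $o(d)$ rows and columns. We then prove a local limit theorem which allows the exceptional rows to be arbitrary. Even for symmetric $X$, those rows can relax the parity conditions on the distances. In Section 3 we use positive definiteness to show that they cost more than they gain.

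Among earlier results, the closest in spirit belong to Littlewood–Offord theory. Erdős [Er] showed that equal coefficients maximise the concentration of a signed sum with nonzero coefficients, and Halász [Ha] obtained a factor $d^{-1/2}$ per equation for linear systems of robustly full rank. The optimal order for one quadratic equation is due to Kwan and Sauermann [KS], and for one polynomial equation of fixed degree see Grebennikov [Gr]. Our problem has $m-1$ simultaneous quadratic equations, and we need a factor $d^{-1/2}$ for each, as well as the exact extremiser. Inverse theorems for a single bilinear or quadratic form were proved by Costello [Co] and Nguyen [Ng]. The comparison of pairs of rows in Section 2 follows an idea from [Co]. For regular simplices in arbitrary point sets of fixed dimension, see [CDL].

## 2 The Gram matrix of a competitive basis

For a symmetric matrix $Q$, write $Q[z]=z^TQz$ and
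$$V_Q=\big(Q[x_a-x_b]-Q[x_1-x_2]\big)_{a<b,\ (a,b)\ne(1,2)}\in\mathbb R^{m-1},$$
so that $p(Q)=\mathbb P(V_Q=0)$. For $\theta\in\mathbb R^{m-1}$ we define $\theta_{12}$ so that the $m$ numbers $\theta_{ab}=\theta_{ba}$ sum to zero. Then
$$\theta\cdot V_Q=\sum_{a<b}\theta_{ab}Q[x_a-x_b].$$

We write $x,x'$ for independent copies of $x_1$, $\mu$ for their law, and $y=x-x'$. *Column $i$* means $(x_{1i},\dots,x_{ni})$, and $x_J$ denotes the columns indexed by $J$. The Euclidean or Frobenius norm is $|\cdot|$, and $\|\cdot\|$ is the corresponding distance to the nearest integer, integer vector or integer matrix. Let $\alpha$ be the largest atom of $X$, let $\mathrm e(t)=e^{2\pi it}$, and let $\varphi(t)=\mathbb E\,\mathrm e(tX)$.

For iid real $T,T'$ we have $|\mathbb E\,\mathrm e(T)|^2\le1-8\mathbb E\|T-T'\|^2$. Together with span one, this gives
$$\mathbb E\|tX+s\|^2\ge c\|t\|^2,\qquad|\varphi(t)|\le e^{-c\|t\|^2}\qquad(s,t\in\mathbb R).\tag{2.1}$$
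Throughout, $c,C$ are positive constants independent of $d$, and **$L$ denotes a fixed power of $\log d$**. All three may change from one occurrence to the next.

The symmetric matrices which preserve all equidistant $n$-tuples of a given $Q$ form a subspace defined over $\mathbb Q$. Hence there are rational $Q'$ arbitrarily close to $Q$ with $p(Q')\ge p(Q)$, and we may work with rational matrices. A sequence of rational positive definite matrices $Q=Q(d)$, defined for infinitely many $d$, is *competitive* if $p(Q)\ge p_d$.

We call a principal block $Z=Q_{II}$ *admissible* if:

- $|I|=d-o(d)$;
- $Z$ is an integer matrix with $\sum_j|Z_{ij}|\le L$ for every $i$;
- its entries have gcd $1$, and each nonzero value which occurs in $Z$ occurs at least $d^{0.9}$ times.

We put $J=I^c$, and we pad $Z$ with zeros to a $d\times d$ matrix when convenient.

**Theorem 2.1.** *After rescaling, the matrices of a competitive sequence have admissible blocks.*

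*Proof.* Rescale $Q$ to have integer entries. We first show that a prescribed distance is rare between any two large sets. The argument counts complete bipartite graphs of logarithmic size, in the spirit of the grid norms of [KLM].

**Lemma 2.2.** *With $\delta=C\sqrt{(\log d)/d}$, for all sets $A,B\subseteq\mathbb Z^d$ and every function $f$,*
$$\mathbb P\big(x\in A,\ x'\in B,\ Q[x-x']=f(x)\big)\le\delta\mu(A)\mu(B)+d^{-m}\big(\mu(A)+\mu(B)\big).$$

*Proof of Lemma 2.2.* We may assume $\mu(A),\mu(B)\ge d^{-m}$. Write the left side as $\delta_0\mu(A)\mu(B)$, and put $k=\lceil\log d\rceil$ and $h=k+1$. Take independent $z_0,\dots,z_k,z_0',\dots,z_k'\sim\mu$. By two applications of Jensen's inequality, all pairs $(z_i,z_j')$ satisfy the three conditions with probability at least $d^{-2mh}\delta_0^{h^2}$.

Given the $z_i$, these conditions prescribe the $k$ linear forms $z_j'\cdot Q(z_i-z_0)$ for every $j$. Proposition A.1 therefore gives
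$$d^{-2mh}\delta_0^{h^2}\le(Ck/d)^{kh/2}+e^{-cd}.$$
Taking $h^2$-th roots yields $\delta_0\le\delta$. ∎

*Step 1: reduction to isosceles triangles.* For a graph $G$ on the $n$ points, let $p_G$ be the probability that all its edges have equal length. Suppose that $G$ contains the star at $1$ and an edge $ab$ with $a,b\ge2$. Fix all points except $x_a,x_b$. The event that all edges of $G-ab$ have squared length $r$ has the form $\{x_a\in A_r,\ x_b\in B_r\}$, where the $A_r$ are disjoint and so are the $B_r$. Summing Lemma 2.2 over $r$ gives
$$p_G\le\delta p_{G-ab}+2d^{-m}.$$

Once only the star remains, the same inequality removes the edges $1b$ with $b\ge4$, by taking $f(x_1)=Q[x_1-x_2]$ and $B=\mathbb Z^d$. After $m-2$ removals we are left with $Q[x_1-x_2]=Q[x_1-x_3]$, which is linear in $x_1$. Thus
$$p(Q)\le\delta^{m-2}\,\mathbb E\rho(Qy)+Cd^{-m},\qquad\text{where }\rho(v)=\int_0^1\prod_i|\varphi(tv_i)|\,dt.$$

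By (1.1) and competitiveness, $\mathbb E\rho(Qy)\ge1/(L\sqrt d)$. By Proposition A.1, $\rho(Qy)\le C/\sqrt d$ outside an event of probability $e^{-cd}$. So there is an event $\mathcal Y$ of probability at least $1/L$ on which $\rho(Qy)\ge1/(L\sqrt d)$.

*Step 2: most rows are sparse.* On $\mathcal Y$, (2.1) shows that the set $\{t\in[0,1]:\|tQy\|^2\le C\log d\}$ has measure at least $1/(L\sqrt d)$. Let $Q_i$ be the $i$th row of $Q$. Proposition A.2 gives an integer $g(y)\ge1$ and a set $I_y$, missing at most $d/\log d$ indices, such that
$$Q_i\cdot y/g(y)\in\mathbb Z\cap[-L,L]\qquad(i\in I_y).$$
Let $I$ consist of the $i$ with $\mathbb P(i\notin I_y\mid\mathcal Y)\le(\log d)^{-1/2}$. Then $|I|=d-o(d)$.

For distinct $i,j\in I$, the pigeonhole principle gives integers $u,u'\in[-L,L]$, not both zero, such that $w=uQ_i+u'Q_j$ satisfies $\mathbb P(w\cdot y=0)\ge1/L$. By Proposition A.1(a) with $k=1$, the vector $w$ has at most $L$ nonzero entries.

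Do this for $\lceil d/4\rceil$ disjoint pairs. The resulting vectors are linearly independent, since $Q$ is invertible. By Proposition A.1(b), one of them, coming from a pair $i,j$, satisfies $\mathbb P(w\cdot y\ne0\mid\mathcal Y)\ge c$.

Now let $l\in I$. With probability at least $1/L$, the event $\mathcal Y$ holds, $w\cdot y\ne0$, and $i,j,l\in I_y$. In that case $(Q_l\cdot y)/(w\cdot y)$ is a ratio of integers bounded by $L$. Hence some rational $\lambda$ satisfies $\mathbb P((Q_l-\lambda w)\cdot y=0)\ge1/L$. It follows that $Q_l-\lambda w$, and therefore $Q_l$, has at most $L$ nonzero entries.

*Step 3: most entries are small integers.* Fix $x_J$ and all points except $x_a,x_b$. The phase $\theta\cdot V_Q$ is the sum of $-2\theta_{ab}(x_a)_I^TQ_{II}(x_b)_I$, a function of $x_a$, and a function of $x_b$. Two applications of Cauchy–Schwarz, followed by (2.1), give
$$|\mathbb E\,\mathrm e(\theta\cdot V_Q)|^4\le\mathbb E\exp\big(-c\|2\theta_{ab}Q_{II}y_I\|^2\big).\tag{2.2}$$
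By (2.1), each row satisfies
$$\mathbb E\exp\big(-c\|t(Q_{II}y_I)_i\|^2\big)\le\exp\Big(-c'\max_{j\in I}\|tQ_{ij}\|^2\Big).$$
Split the rows into $L$ classes, each consisting of rows with disjoint supports. Keeping only the best class and using independence, we obtain
$$|\mathbb E\,\mathrm e(\theta\cdot V_Q)|\le\exp\big(-\|2\theta_{ab}Q_{II}\|^2/L\big)\quad\text{for every pair }a,b.\tag{2.3}$$

Fourier inversion now gives $p(Q)\le|T|^{m-1}+d^{-m}$, where $|T|$ is the measure of $T=\{t\in[0,1]:\|tQ_{II}\|^2\le L\}$. Thus $|T|\ge c/\sqrt d$. Apply Proposition A.2 to the entries of $Q_{II}$. After deleting $o(d)$ indices and rescaling, all entries of the block are integers bounded by $L$.

Finally, while some nonzero value occurs, but fewer than $d^{0.9}$ times, delete the indices of the rows containing it. There are at most $L$ rounds. Dividing by the gcd of the remaining entries gives an admissible block. ∎

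We next estimate $p(Q)$ in terms of this block. Let $\xi_{ai}=x_{ai}-\mathbb EX$ and $\gamma=\mathbb E\xi_{11}^3/\sigma^2$. Define $U$ by removing from $V_Z$ its projection on the linear functions:
$$U=V_Z-\gamma\sum_{i\in I}Z_{ii}\big(\xi_{ai}+\xi_{bi}-\xi_{1i}-\xi_{2i}\big)_{ab}.$$
Then $U$ is a sum of orthogonal centred terms, one for each nonzero $Z_{ij}$ with $i\le j$. Each term depends only on columns $i,j$ and is uncorrelated with every $x_{al}$. Consequently
$$\Sigma_Z:=\operatorname{Cov}U=\Big(\sum_iZ_{ii}^2\Big)\Sigma_0+\Big(\sum_{i<j}Z_{ij}^2\Big)\Sigma_1,\tag{2.4}$$
where $\Sigma_0,\Sigma_1$ depend only on $n$ and $X$. The monomials $\xi_{ai}\xi_{bj}$ with $a\ne b$ show that $\Sigma_0,\Sigma_1\succeq4\sigma^4\mathrm{Id}$. If $\gamma=0$, then $\Sigma_0=\Sigma$.

**Theorem 2.3.** *Let $Q$ be competitive, with admissible block $Z$. Then $|Z|^2=O(d)$ and $p(Q)=O(d^{-(m-1)/2})$. Moreover, if $g_Z$ is the centred Gaussian density with covariance $\Sigma_Z$ and $V'=V_Q-U$, then*
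$$p(Q)=2^{m-1}\,\mathbb E\big[g_Z(V');\ V_Q\in2\mathbb Z^{m-1}\big]+o\big(d^{-(m-1)/2}\big).\tag{2.5}$$

*Proof.* Let $D$ be a common denominator of the entries of $Q$. Fourier inversion gives
$$p(Q)=2^{m-1}\operatorname*{avg}_{\zeta}\int_{[-1/4,1/4]^{m-1}}\mathbb E\,\mathrm e\big((\zeta+\tau)\cdot V_Q\big)\,d\tau,$$
where $\zeta$ ranges over $(\frac12\mathbb Z/D\mathbb Z)^{m-1}$. The bounds (2.2) and (2.3) used only sparsity, so they apply to $Z$. Let $t=|\tau|_\infty$.

By Bézout's identity, $1$ is an integer combination of the values of $Z$ with coefficients of total size at most $L$. Admissibility then gives $\|2tZ\|^2\ge d^{0.9}t^2/L$. If $t>d^{-0.44}$, (2.3) bounds the integrand by $\exp(-d^{0.01})$.

If $t\le d^{-0.44}$, then $\|2tZy\|=2t|Zy|$. The variable $|Zy|^2$ has mean $2\sigma^2|Z|^2$, and one coordinate of $y$ changes it by at most $L$. Also $|Z|^2\ge|I|$, because the diagonal entries are positive integers. By McDiarmid's inequality, $|Zy|^2$ is below half its mean with probability at most $e^{-d/L}$. Using (2.2), we obtain in both ranges
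$$\big|\mathbb E\,\mathrm e((\zeta+\tau)\cdot V_Q)\big|\le e^{-c|\tau|^2|Z|^2}+e^{-d^{0.01}}.\tag{2.6}$$
Thus $p_d\le p(Q)\le C|Z|^{-(m-1)}+d^{-m}$, which proves the first two claims.

Now condition on $x_J$. Then $V_Q-V_Z$ and $V'$ are affine in $x_I$. Also
$$Z[x_a-x_b]\equiv\sum_{i\in I}Z_{ii}(x_{ai}+x_{bi})\pmod2.\tag{2.7}$$
Hence $\zeta\cdot V_Q+\tau\cdot V'$ agrees modulo $1$ with an affine function of $x_I$. For fixed $M$ and $|\tau|\le M/\sqrt d$, Proposition A.3 applies with $W=\tau\cdot U$. It gives, uniformly in $\zeta$ and $\tau$,
$$\mathbb E\,\mathrm e\big((\zeta+\tau)\cdot V_Q\big)=e^{-2\pi^2\tau^T\Sigma_Z\tau}\,\mathbb E\,\mathrm e(\zeta\cdot V_Q+\tau\cdot V')+o(1).$$
By (2.4) and (2.6), the range $|\tau|>M/\sqrt d$ contributes $O(e^{-cM^2}d^{-(m-1)/2})$ both to the original integral and to the integral of the Gaussian term. Averaging over $\zeta$ produces the indicator of $V_Q\in2\mathbb Z^{m-1}$, and integrating over $\tau$ produces $g_Z(V')$. Letting $M\to\infty$ finishes the proof. ∎

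For later use, define the following functions of $x_J$:
$$s_a=Q_{IJ}(x_a)_J\in\mathbb R^I,\qquad r_{ab}=Q_{JJ}[(x_a-x_b)_J].$$
In these terms,
$$(Q-Z)[x_a-x_b]=r_{ab}+2(s_a-s_b)\cdot(x_a-x_b)_I.\tag{2.8}$$

## 3 Main results

### 3.1 The biased binary case

**Theorem 3.1.** *For $n\ge3$ there are $c_n,C_n>0$ such that, if $X\sim Ber(q)$ with $0<q\le1/4$ and $d\ge d_0(n,q)$, then*
$$c_nq^{-1/2}\le p_d^*/p_d\le C_nq^{-1/2}.$$

*Proof.* In this proof the constants depend only on $n$. Both $\sigma^2$ and $C_1$ have order $q$. By (1.1), it suffices to show that $p_d^*$ has order
$$(qd)^{-(n-2)/2}(q^2d)^{-(m-n+1)/2}.\tag{3.1}$$

*The construction.* Put $k=\lceil n/q\rceil$ and $N=d-k$. Take
$$b_i=e_i\quad(i\le N),\qquad b_j=\tfrac12(e_1+\dots+e_N)+\tfrac{\sqrt N}{2}e_j\quad(j>N).$$
Consider the event that the last $k$ coordinates of $x_1$ vanish, while those of $x_2,\dots,x_n$ form distinct standard unit vectors. Its probability is
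$$k(k-1)\cdots(k-n+2)\,q^{n-1}(1-q)^{nk-n+1}\ge c.$$
On this event the squared distance between points $a$ and $b$ is $N/2+\sum_{i\le N}D_{ab}(x_{1i},\dots,x_{ni})$, where
$$D_{1a}(z)=2z_a-2z_1z_a,\qquad D_{ab}(z)=z_a+z_b-2z_az_b\qquad(a,b\ge2).$$

For $v\in\mathbb R^m$ write $v^*=(v_{ab}-v_{12})_{(a,b)\ne(1,2)}$. Every $D_{ab}$ has mean $2q(1-q)$, so $D^*$ is a centred integer vector. Its support contains $0$, and the terms $z_az_b$ make its covariance nonsingular.

The linear part of $D$ is $\sum_{a\ge2}z_av_a$, where $\sum_{a\ge2}v_a=2\cdot\mathbf1$. So $v_2^*,\dots,v_n^*$ lie in a subspace $E$ of dimension $n-2$. We have $D^*\ne0$ with probability $O(q)$, and $D^*\notin E$ with probability $O(q^2)$. Hadamard's inequality, in an orthonormal basis adapted to $E$, gives
$$\det\operatorname{Cov}D^*\le Cq^{n-2}q^{2(m-n+1)}.$$
The support of $D^*$ generates a lattice of fundamental volume at least $1$. The local limit theorem (A.1) now gives the lower bound in (3.1).

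*The upper bound.* Apply Theorems 2.1 and 2.3 to a sequence of rational maximisers, and drop the parity condition in (2.5). Here $\gamma=1-2q\ge1/2$. Given $x_J$, the coefficient of $x_{ai}$ in $\tau\cdot V'$ is
$$\beta_{ai}(\tau)=\sum_{b\ne a}\tau_{ab}\big(\gamma Z_{ii}+2(s_{ai}-s_{bi})\big).$$
We have $|\varphi(t)|\le e^{-cq\|t\|^2}$ and $\Sigma_Z\succeq cq^2d\,\mathrm{Id}$. Fourier inversion and Hölder's inequality over $i\in I$ give
$$\mathbb E[g_Z(V')\mid x_J]\le\max_{i\in I}\int_{\mathbb R^{m-1}}\exp\Big(-cq^2d|\tau|^2-cqd\sum_a\|\beta_{ai}(\tau)\|^2\Big)d\tau.$$

Fix $i$, and relabel the points so that $s_{1i}$ is the smallest of the $s_{ai}$. This preserves $d\tau$ and changes $|\tau|$ by a bounded factor. For $a\ge3$, $\beta_{ai}$ is then $\lambda_a\tau_{1a}$ plus a function of the $\tau_{bb'}$ with $b,b'\ge2$, and $\lambda_a\ge1/2$. For $A,B\ge1$ and $\lambda\ge1/2$, summing over periods gives
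$$\int_{\mathbb R}e^{-At^2-B\|\lambda t+s\|^2}dt\le\frac{C(1+\lambda/\sqrt A)}{\lambda\sqrt B}\le\frac C{\sqrt B}.$$
So each of the $n-2$ variables $\tau_{1a}$ contributes at most $C(qd)^{-1/2}$. Each of the remaining $m-n+1$ variables contributes at most $C(q^2d)^{-1/2}$. This gives the upper bound in (3.1). ∎

### 3.2 The lattice case

**Theorem 3.2.** *Let $n\ge3$, and let $X$ be a finitely supported integer random variable of span one.*

1. *We have $p_d^*\le C(n,X)\,d^{-(m-1)/2}$.*
2. *Suppose that $\mathbb E(X-\mathbb EX)^3=0$ and that no atom of $X$ exceeds $1/2$. Then for $d\ge d_0(n,X)$, every positive definite $Q$ satisfies $p(Q)\le p_d$, with equality only for multiples of the identity.*

**Remark 3.3.** Part 2 covers the uniform law on $\{0,\dots,k\}$ for every $k\ge1$. A lower bound on $d$ is needed: for $d=2$, $n=3$ and $X\sim Ber(1/2)$, the square gives $1/16$, while the rhombus with angle $60^\circ$ gives $1/4$. Theorem 3.1 shows that the two hypotheses of part 2 cannot both be dropped. We do not know whether zero skewness alone suffices.

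*Proof of Theorem 3.2.* Part 1 follows from Theorems 2.1 and 2.3, applied to rational maximisers.

If part 2 fails, there is a competitive sequence containing no multiple of the identity. We pass to subsequences freely. Take an admissible block $Z$. Since $\gamma=0$, we have $V'=V_{Q-Z}$. Put
$$\Gamma=\exp\big(-\tfrac12V'^T\Sigma_Z^{-1}V'\big),\qquad\mathcal P=\{V_Q\in2\mathbb Z^{m-1}\}.$$
All eigenvalues of $\Sigma_Z$ have order $d$. Dividing (2.5) by (1.1) gives
$$1\le\Delta\Phi+o(1),\qquad\text{where }\Delta=\sqrt{\frac{\det(d\Sigma)}{\det\Sigma_Z}},\quad\Phi=2^{n-1}\mathbb E[\Gamma;\mathcal P].\tag{3.2}$$

*Step 1: the diagonal.* Let $k\in\{1,2\}$, and suppose that $Z_{ii}\ge k$ with $o(d)$ exceptions. By (2.4), $\Delta\le k^{-(m-1)}+o(1)$. Asymptotic equality forces all but $o(d)$ rows of $Z$ to agree with those of $k\,\mathrm{Id}$. In particular, we always have $\Delta\le1+o(1)$.

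Suppose that only $o(d)$ diagonal entries equal $1$. Since $\Phi\le2^{n-1}\le2^{m-1}$, (3.2) forces asymptotic equality with $k=2$. Then $Q/2$ has an admissible identity block, which we use instead.

We may therefore assume that at least $cd$ diagonal entries equal $1$. Since $|Z|^2=O(d)$, for a large constant $C$ the set
$$\mathcal O=\Big\{i\in I:\ Z_{ii}=1,\ \sum_jZ_{ij}^2\le C\Big\}$$
has at least $cd$ elements.

*Step 2: parity.* Put $\omega_i=\max_{a,b}|s_{ai}-s_{bi}|$ and $h=\lfloor d^{1/8}\rfloor$. Define two events depending on $x_J$:

- $\mathcal S$: at least $h$ indices $i\in\mathcal O$ have $\omega_i\le0.01$;
- $\mathcal S'$: at least $h$ indices $i\in\mathcal O$ have $0<\omega_i\le0.01$.

If at least $cd$ indices have $\omega_i\ge\omega>0$, then
$$\mathbb P(|V'|\le t\mid x_J)\le C(1+t/\omega)/\sqrt d.\tag{3.3}$$
Indeed, one pair $a,b$ accounts for at least $cd/m$ of these indices. For a third point $l$, the difference $(Q-Z)[x_a-x_l]-(Q-Z)[x_b-x_l]$ has absolute value at most $2|V'|$. It is affine in $(x_l)_I$ with coefficient vector $-2(s_a-s_b)$, so (A.2) applies.

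**Lemma 3.4.** *Uniformly in $x_J$,*
$$2^{n-1}\mathbb E[\Gamma\mathbf 1_{\mathcal P}\mid x_J]\le w\,\mathbb E[\Gamma\mid x_J]+o(1),$$
*where $w=2^{n-2}$ off $\mathcal S$, $w=1$ on $\mathcal S\setminus\mathcal S'$, and $w=2^{n-1}/(2^{n-1}+1)$ on $\mathcal S'$.*

*Proof of Lemma 3.4.* Identify $\mathbb R^m/(2\mathbb Z^m+\mathbb R\mathbf1)$ with $\mathbb R^{m-1}/2\mathbb Z^{m-1}$ by subtracting the $(1,2)$ entry. By (2.7) and (2.8), the image of $V_Q$ in this group is affine in $x_I$. For $i\in\mathcal O$, the coefficient $u_a$ of $x_{ai}$ has entry $1+2(s_{ai}-s_{bi})$ at each pair $\{a,b\}$, and $0$ at pairs not containing $a$. Let $G_i$ be the finite group generated by $u_1,\dots,u_n$. We need three bounds on its order.

- Always $|G_i|\ge2$. Otherwise, since each $u_a$ has a zero entry, all its entries are even. Then every $2(s_{ai}-s_{bi})$ with $a\ne b$ is odd, which is impossible for three points.
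- If $\omega_i\le0.01$, then $|G_i|\ge2^{n-1}$. For $A\subseteq\{1,\dots,n-1\}$, the sum $\sum_{a\in A}u_a$ is within $0.04$, in the maximum metric, of the class of the cut vector of $A$. These classes are at mutual distance $1$, because a nontrivial cut of $K_n$ is neither empty nor complete.
- If $0<\omega_i\le0.01$, then $|G_i|\ge2^{n-1}+1$. Indeed, some $2u_a$ is nonzero and within $0.08$ of zero.

If fewer than $h$ indices of $\mathcal O$ have $\omega_i\le d^{1/8}$, then (3.3) gives $\mathbb E[\Gamma\mid x_J]=o(1)$, and the claim follows. Otherwise we can choose $h$ such indices with $|G_i|\ge2^{n-1}/w$. Condition on all other columns. The chosen columns change $V'$ by $O(d^{1/4})$, and hence change $\Gamma$ by $o(1)$. By Proposition A.4, the conditional probability of $\mathcal P$ is at most $w/2^{n-1}+o(1)$. ∎

*Step 3: positive definiteness.* For $K\subseteq I$ and $v=(s_a-s_b)_K$, Cauchy–Schwarz for the form $Q$ gives $|v|^4\le Q_{KK}[v]\,r_{ab}$. The row sums bound the operator norms of $Q_{II}$ and $Q_{\mathcal{OO}}$, so
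$$|s_a-s_b|^2\le Lr_{ab},\qquad|(s_a-s_b)_{\mathcal O}|^2\le Cr_{ab}.\tag{3.4}$$
Thus, given $x_J$, the variable (2.8) has mean $r_{ab}$ and variance at most $Lr_{ab}$. Moreover, there is $c_0>0$ such that, off $\mathcal S$, some pair has $r_{ab}\ge c_0d$.

Fix $0<\varepsilon<c_0/2$ and let $F=\{r_{12}>\varepsilon d\}$. On $F^c\setminus\mathcal S$, Chebyshev's inequality gives $|V'|\ge cd$ with conditional probability $1-o(1)$. Therefore
$$\mathbb E[w\Gamma;F^c]\le\mathbb P(F^c)-c\,\mathbb P(F^c\cap\mathcal S')+o(1).\tag{3.5}$$

On $F$, put $z=x_1-x_2$ and $v=(Q-Z)z$. With conditional probability $1-o(1)$,
$$z_J\cdot v_J=r_{12}+(s_1-s_2)\cdot z_I\ge\varepsilon d/2.$$
As $|z_J|\le C\sqrt{|J|}=o(\sqrt d)$, this implies $|v|/\sqrt d\to\infty$, uniformly. Now fix $M$ and condition on $x_1,x_2$. The event $|V'|\le M\sqrt d$ confines each of the independent variables $v\cdot x_3,\dots,v\cdot x_n$ to an interval of length $O(M\sqrt d)$. By (A.3) and $\alpha\le1/2$,
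$$\mathbb P\big(F,\ |V'|\le M\sqrt d\big)\le2^{-(n-2)}\mathbb P(F)+o(1).\tag{3.6}$$

This cancels the largest value of $w$, but we need a strict loss. By (3.3), there is $t>0$ such that $\mathbb P(|V'|\le t\sqrt d\mid x_J)\le2^{-(n-1)}$ off $\mathcal S$, for large $d$. Choose $\eta\in(0,1/2]$ so that $\Gamma\le1-\eta$ whenever $|V'|>t\sqrt d$. Since $w\le1\le2^{n-2}(1-\eta)$ on $\mathcal S$, we have everywhere
$$w\Gamma\le2^{n-2}\Big((1-\eta)\mathbf 1_{\{|V'|\le M\sqrt d\}}+\eta\,\mathbf 1_{\mathcal S^c\cap\{|V'|\le t\sqrt d\}}+e^{-cM^2}\Big).$$
Using (3.6) and letting $M\to\infty$ gives $\mathbb E[w\Gamma;F]\le(1-\eta/2)\mathbb P(F)+o(1)$. Together with (3.5) and Lemma 3.4, this yields
$$\Phi\le1-\tfrac\eta2\mathbb P(F)-c\,\mathbb P(F^c\cap\mathcal S')+o(1).$$
By (3.2), we conclude that $\Delta\to1$, $\mathbb P(F)\to0$ and $\mathbb P(\mathcal S')\to0$.

*Step 4: an orthogonal splitting.* By Step 1, all but $o(d)$ rows of $Z$ are rows of the identity, and their indices lie in $\mathcal O$. Since $\varepsilon$ was arbitrary, symmetry gives $r_{ab}/d\to0$ in probability for every pair. By (3.4) and $\mathbb P(\mathcal S')\to0$, the number of $i\in\mathcal O$ with $\omega_i\ne0$ is $o(d)$ in probability, and hence in expectation.

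A nonzero row $i$ of $Q_{IJ}$ has $\mathbb P(\omega_i\ne0)\ge1-\alpha$. So there are only $o(d)$ such rows. Collecting all rows of $Q$ which are rows of the identity, we obtain, after reordering,
$$Q=\mathrm{Id}_N\oplus R,\qquad1\le k:=d-N=o(d),$$
where no row of $R$ equals the corresponding row of $\mathrm{Id}_k$.

*Step 5: the final comparison.* Let $f(v)=\mathbb P(V_{\mathrm{Id}_N}=-v)$ and $|v|_\Sigma^2=v^T\Sigma^{-1}v$. Then
$$p(Q)=\mathbb Ef(V_R),\qquad p_d=\mathbb Ef(V_{\mathrm{Id}_k}).$$
Let $\Lambda\subseteq\mathbb Z^{m-1}$ be the lattice generated by the support of $V_{\mathrm{Id}_1}$, and put $\psi(\tau)=\mathbb E\,\mathrm e(\tau\cdot V_{\mathrm{Id}_1})$. The function $f$ vanishes off $\Lambda$. On $\Lambda$,
$$f(v)=|\Lambda|\int_{\tau^T\Sigma\tau\le c}\psi(\tau)^N\mathrm e(\tau\cdot v)\,d\tau+O(e^{-c'N}).$$

Permutations of the $n$ points act on $\tau$. They preserve $\psi$, the domain and Lebesgue measure, and they have no nonzero common fixed vector. Hence $\int\psi^N\tau\,d\tau=0$. Expanding $\mathrm e(\tau\cdot v)$ to second order and applying Laplace's method, we get, uniformly on $\Lambda$,
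$$\frac{f(v)}{f(0)}=1-(1+o(1))\frac{|v|_\Sigma^2}{2N}+O\Big(\frac{|v|^3}{N^{3/2}}\Big).\tag{3.7}$$
Since $\mathbb E|V_{\mathrm{Id}_k}|^3=O(k^{3/2})$ and $k=o(N)$, this gives
$$\frac{p_d}{f(0)}=1-(1+o(1))\frac{(m-1)k}{2N}.\tag{3.8}$$
Let $\varepsilon_N\to0$ sufficiently slowly. Using (3.7) for $|v|\le\varepsilon_N\sqrt N$ and (A.1) otherwise, we also get, for every fixed $M$ and all $v\in\mathbb R^{m-1}$,
$$\frac{f(v)}{f(0)}\le1-(1-o(1))\frac{\min(|v|_\Sigma^2,Mk)}{2N}.\tag{3.9}$$

We claim that $2R$ and the diagonal of $R$ are integral for large $d$. If $V_R$ is integral, then so is
$$T=R[x_1]-R[x_2]-2x_3\cdot R(x_1-x_2),$$
where the $x_a$ are restricted to the last $k$ coordinates. By span one, $\mathbb P(tX+s\notin\mathbb Z)\ge c$ whenever $t\notin\mathbb Z$. If some $2R_{ij}\notin\mathbb Z$, applying this first to $x_{1j}$ and then to $x_{3i}$ gives $\mathbb P(T\notin\mathbb Z)\ge c$. If $2R$ is integral but some $2R_{ii}$ is odd, the same bound follows from
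$$2T\equiv\sum_j2R_{jj}(x_{1j}-x_{2j})\pmod2.$$
In either case (3.8) and (3.9) give $p(Q)\le(1-c)f(0)<p_d$. This proves the claim.

Every row of $R$ now has either a diagonal entry at least $2$, or an off-diagonal entry of absolute value at least $1/2$. The computation (2.4), applied to $R$, gives
$$\mathbb E|V_R|_\Sigma^2=(m-1)\sum_iR_{ii}^2+\operatorname{tr}(\Sigma^{-1}\Sigma_1)\sum_{i<j}R_{ij}^2\ge(1+c)(m-1)k.$$
The coordinates of $V_R$ are centred quadratic forms in the $\xi_{ai}$, so the Hanson–Wright inequality gives
$$\mathbb E|V_R|_\Sigma^4\le C|R|^4\le C'\big(\mathbb E|V_R|_\Sigma^2\big)^2.$$
Scale $|V_R|_\Sigma^2$ down to a variable $Y$ of mean $(1+c)(m-1)k$. Then $\mathbb EY^2\le Ck^2$, and for a large constant $M$,
$$\mathbb E\min\big(|V_R|_\Sigma^2,Mk\big)\ge\mathbb EY-\frac{\mathbb EY^2}{Mk}\ge(1+c/2)(m-1)k.$$
Now (3.8) and (3.9) give $p(Q)<p_d$ for large $d$, a contradiction. ∎

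## A Appendix

### Classical estimates

We use the lattice local limit theorem [BR, §22] in the following form. Let $S_N$ be a sum of $N$ iid bounded centred vectors in $\mathbb Z^k$ with nonsingular covariance $B$. Suppose that their support contains $0$ and generates a lattice $\Lambda$ of fundamental volume $|\Lambda|$. Then, uniformly in $v\in\Lambda$,
$$\mathbb P(S_N=v)=\frac{|\Lambda|}{\sqrt{(2\pi N)^k\det B}}\Big(e^{-v^TB^{-1}v/(2N)}+o(1)\Big).\tag{A.1}$$

Let $K$ be an interval of length $t$. If at least $h$ entries of $v$ have absolute value at least $\omega$, the Kolmogorov–Rogozin inequality [Pe] gives
$$\mathbb P(v\cdot x\in K)\le C(1+t/\omega)/\sqrt h.\tag{A.2}$$
We also have, for $v\ne0$,
$$\mathbb P(v\cdot x\in K)\le\max\big(\alpha,\ Ct/|v|\big).\tag{A.3}$$
If some $|v_i|>t$, this follows by conditioning on the other coordinates. Otherwise it follows from the Berry–Esseen theorem.

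### Auxiliary results

Part (a) below is a form of Halász's inequality [Ha]; see also [FJZ]. Part (b) uses Odlyzko's observation [Od].

**Proposition A.1.**

*(a) If the integer vectors $v_1,\dots,v_d$ contain $h$ disjoint bases of $\mathbb R^k$, then*
$$\sup_u\mathbb P\Big(\sum_ix_{1i}v_i=u\Big)\le\int_{[0,1]^k}\prod_i|\varphi(\theta\cdot v_i)|\,d\theta\le(C/\sqrt h)^k.$$

*(b) Let $A$ have $d$ columns and at least $d/4$ rows, and suppose that its rows are linearly independent. Let $1\le k\le\log^2d$, and let $z_0,\dots,z_k\sim\mu$ be independent. With probability at least $1-e^{-cd}$, the rows of the matrix with columns $A(z_j-z_0)$, $1\le j\le k$, contain $cd/k$ disjoint bases of $\mathbb R^k$.*

*Proof.* (a) Apply Fourier inversion, and then Hölder's inequality over the bases. A nonsingular integer matrix preserves Haar measure on the torus, so the integral is at most $(\int_0^1|\varphi|^h)^k$. Now use (2.1).

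(b) Choose disjoint bases greedily. If the process stops before reaching $\varepsilon d/k$ bases, then deleting some set of at most $\varepsilon d$ rows makes the columns dependent. Fix this set. Given $z_0,\dots,z_{j-1}$, dependence of column $j$ on the earlier columns confines $z_j$ to an affine subspace of codimension at least $d/4-\varepsilon d-k$. A subspace of codimension $r$ has probability at most $\alpha^r$, since $r$ coordinates are determined by the others. For small $\varepsilon$, a union bound finishes the proof. ∎

The next statement is a rank-one inverse Littlewood–Offord theorem in Fourier form; compare [NV].

**Proposition A.2.** *Let $v$ be an integer vector of any length. Suppose that $T=\{t\in[0,1]:\|tv\|^2\le L\}$ has measure at least $1/(L\sqrt d)$. Then there are an integer $g\ge1$ and a fixed power $L'$ of $\log d$ such that $v_i/g\in\mathbb Z\cap[-L',L']$, with at most $d/\log d$ exceptions.*

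*Proof.* Put $\eta^2=L(\log d)/d$. Discard the entries for which the mean of $\|tv_i\|^2$ over $T$ exceeds $\eta^2$. There are at most $d/\log d$ of them. Let $a_1,\dots,a_h$ be the distinct nonzero values which remain. If there are none, we are done.

Write the ratio of two of these values as $u/u'$ in lowest terms, with $|u|\ge|u'|$. On at least half of $T$, both values $a$ satisfy $\|ta\|\le2\eta$. The set of all such $t$ has the same measure as $\{t:\|tu\|,\|tu'\|\le2\eta\}$. A point of the latter set is within $2\eta/|u|$ of some $j/u$ with $\|ju'/u\|\le4\eta$. Hence
$$|T|/2\le(8\eta|u|+1)\,4\eta/|u|.$$
This gives $|u|\le L$, and therefore $h\le L$.

On at least half of $T$, all $\|ta_j\|$ are at most $\eta'=\eta\sqrt{2h}$. For such $t$, the nearest integers to the $ta_j$ satisfy the same pairwise relations as the $a_j$, because the errors are integers of size at most $L\eta'<1$. They therefore form an integer multiple of $(a_j/g)_j$, where $g=\gcd(a_1,\dots,a_h)$. So $t$ is within $\eta'/\max|a_j|$ of a multiple of $1/g$. It follows that $|T|/2\le2g\eta'/\max|a_j|$, as required. ∎

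The following proof uses Tikhomirov's differential equation method [Ti].

**Proposition A.3.** *Let $W=\sum_uW_u$, where $u$ runs over a family of sets of one or two columns, and each column lies in at most $L$ of the sets. Suppose that $W_u$ depends only on the columns in $u$, is centred, is uncorrelated with every $x_{ai}$, and satisfies $|W_u|\le L/\sqrt d$. If $\operatorname{Var}W=O(1)$, then uniformly over real affine functions $B$ of the $x_{ai}$,*
$$\mathbb E\,\mathrm e(W+B)=e^{-2\pi^2\operatorname{Var}W}\,\mathbb E\,\mathrm e(B)+o(1).$$

*Proof.* Since the $x_{ai}$ are integers, we may take $B=\sum\beta_{ai}\xi_{ai}$ with $|\beta_{ai}|\le1/2$. Write $\beta_i=(\beta_{ai})_a$.

Suppose that $|\beta|^2>d^{1/4}$. Choose a set of columns, no two in a common $u$, on which $\sum|\beta_i|^2\ge d^{1/4}/L$. Given the other columns, $W+B$ is a constant plus a sum of independent terms $T_i=\sum_a\beta_{ai}\xi_{ai}+O(L/\sqrt d)$. By (2.1), an independent copy $T_i'$ satisfies
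$$\mathbb E\|T_i-T_i'\|^2\ge c|\beta_i|^2-L/d.$$
Thus $|\mathbb E\,\mathrm e(W+B)|\le\exp(-d^{1/4}/L+L)=o(1)$. By (2.1), $\mathbb E\,\mathrm e(B)=o(1)$ as well.

Now suppose that $|\beta|^2\le d^{1/4}$. For $s\in[0,1]$, put $T=sW+B$ and $f(s)=\mathbb E\,\mathrm e(T)$. Let $N_u=\sum_{u'\cap u\ne\emptyset}W_{u'}$, let $B_u$ be the part of $B$ on the columns in $u$, and put $T_u=sN_u+B_u$. Then
$$\sum_u\sup T_u^2\le Ld^{1/4}.$$
The variable $T-T_u$ is independent of the columns in $u$, and $\mathbb EW_u=\mathbb EW_uB_u=0$. Expanding $\mathrm e(T_u)$ therefore gives
$$\mathbb E[W_u\mathrm e(T)]=2\pi is\,\mathbb E[W_uN_u\mathrm e(T-T_u)]+O\big(Ld^{-1/2}\sup T_u^2\big).$$
Replacing $\mathrm e(T-T_u)$ by $\mathrm e(T)$ costs at most $Ld^{-1}\sup|T_u|$, which is at most $Ld^{-1/2}(d^{-1}+\sup T_u^2)$. The errors sum to $O(Ld^{-1/4})$.

The sum $\sum_uW_uN_u$ has mean $\operatorname{Var}W$. It has at most $Ld$ terms, each of size at most $L/d$ and correlated with at most $L$ others, so its variance is at most $L/d$. Consequently
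$$f'(s)=-4\pi^2s\,(\operatorname{Var}W)f(s)+o(1)$$
uniformly. Integrating proves the claim. ∎

**Proposition A.4.** *Fix $r\ge1$. For $i\le h$, let $u_{1i},\dots,u_{ni}$ generate a subgroup of order at least $r$ in a finite abelian group $G$. Then, uniformly in $G$ and the $u_{ai}$, as $h\to\infty$,*
$$\max_{g\in G}\mathbb P\Big(\sum_{i\le h}\sum_ax_{ai}u_{ai}=g\Big)\le\frac1r+o(1).$$

*Proof.* Use Fourier inversion over the characters $\chi:G\to\mathbb R/\mathbb Z$, then Hölder's inequality and (2.1). The probability is at most
$$\max_i\ \operatorname*{avg}_{t\in A_i}e^{-ch\|t\|^2},$$
where $A_i=\{(\chi(u_{ai}))_a\}_\chi$ is a subgroup of $(\mathbb R/\mathbb Z)^n$ of order at least $r$. If $|A_i|\le r^n$, every nonzero element has $\|t\|\ge r^{-n}$, so the average is $1/|A_i|+o(1)$. Otherwise some coordinate projection of $A_i$ has order greater than $r$, and the average is at most $1/r+C/\sqrt h$. ∎

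## References

[BR] R. N. Bhattacharya and R. Ranga Rao, *Normal Approximation and Asymptotic Expansions*, Wiley, 1976.

[CDL] F. C. Clemen, A. Dumitrescu and D. Liu, The number of regular simplices in higher dimensions, arXiv:2507.19841.

[Co] K. P. Costello, Bilinear and quadratic variants on the Littlewood–Offord problem, *Israel J. Math.* 194 (2013).

[Er] P. Erdős, On a lemma of Littlewood and Offord, *Bull. Amer. Math. Soc.* 51 (1945).

[FJZ] A. Ferber, V. Jain and Y. Zhao, On the number of Hadamard matrices via anti-concentration, *Combin. Probab. Comput.* 31 (2022).

[GMS] S. Gerdjikov, M. Minchev and M. Savov, On the probability of $n$ equidistant points in high-dimensional lattices, arXiv:2502.03440.

[Gr] A. Grebennikov, Optimal bound for the polynomial Littlewood–Offord problem, arXiv:2610.08708.

[Ha] G. Halász, Estimates for the concentration function of combinatorial number theory and probability, *Period. Math. Hungar.* 8 (1977).

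[KLM] Z. Kelley, S. Lovett and R. Meka, Explicit separations between randomized and deterministic number-on-forehead communication, *STOC* 2024.

[KS] M. Kwan and L. Sauermann, Resolution of the quadratic Littlewood–Offord problem, arXiv:2312.13826.

[Ng] H. H. Nguyen, Inverse Littlewood–Offord problems and the singularity of random symmetric matrices, *Duke Math. J.* 161 (2012).

[NV] H. H. Nguyen and V. Vu, Optimal inverse Littlewood–Offord theorems, *Adv. Math.* 226 (2011).

[Od] A. M. Odlyzko, On subspaces spanned by random selections of $\pm1$ vectors, *J. Combin. Theory Ser. A* 47 (1988).

[Pe] V. V. Petrov, *Sums of Independent Random Variables*, Springer, 1975.

[Ti] A. N. Tikhomirov, On the convergence rate in the central limit theorem for weakly dependent random variables, *Theory Probab. Appl.* 25 (1980).
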